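\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A progressive decoupling algorithm with memory that is simultaneously
optimal in rounds and evaluations for strongly monotone Lipschitz sectorial
linkage problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decomposition method has two costs: coordination rounds and evaluations of the
operator. We show that one method can minimize both. For linkage problems with a
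strongly monotone Lipschitz operator of condition number $\kappa$, whose
Jacobians have numerical range in a sector of fixed half-angle $\theta<\pi/2$,
our Progressive Decoupling Algorithm with Memory (PDAM) uses $O(\sqrt\kappa)$
rounds and $O(\kappa^{\pi/(2\pi-2\theta)})$ evaluations per digit of accuracy. In
high dimension, the first order is optimal among block-respecting methods with
unlimited local work, and the second among all deterministic methods. For an
arbitrary compact convex numerical range in the open right half-plane, both lower
bounds are attained together up to a factor $\kappa^{o(1)}$. Upper bounds are
also given for problems with local constraints. The method rests on a
nonsymmetric metric that acts on the iteration index. It therefore decomposes by
scenarios for multistage stochastic variational inequalities on any finite tree.
\end{abstract}

\section{Introduction}\label{sec:intro}

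Let $\HH$ be a finite-dimensional Hilbert space, $\Ss$ a subspace, and $P$,
$P^\bot$ the orthogonal projections onto $\Ss$ and $\Ss^\bot$. Given a maximally
monotone operator $T$ on $\HH$, the \emph{linkage problem} is
\begin{equation}\label{linkage}
\text{find } x\in\Ss \text{ and } w\in\Ss^\bot \text{ with } w\in T(x).
\end{equation}
The partial inverse method \cite{Spingarn} and progressive decoupling
\cite{Rock19} solve it by the iteration
\begin{equation}\label{PDA}
w_k+r(x_k-\hat x^k)\in T(\hat x^k),\qquad x_{k+1}=P\hat x^k,\qquad
w_{k+1}=w_k-rP^\bot\hat x^k .
\end{equation}
In stochastic problems this is progressive hedging \cite{RW91,RS19}: the inclusion
splits by scenarios, and only $P$ makes them communicate. We call an application
of $P$ a \emph{round}. The other cost is the number of \emph{evaluations} of the
operator spent on the subproblems. The parameter $r$ trades one against the other,
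since a large $r$ gives easy subproblems and slow outer progress.

To compare earlier results, let $T=F$ be strongly monotone and Lipschitz with
condition number $\kappa$. Suppose that the numerical ranges of its Jacobians lie
in the sector $|\arg\lambda|\le\theta$, with $\theta<\pi/2$ fixed, and put
\[
\alpha=\alpha(\theta):=2-2\theta/\pi .
\]
All counts in this section are per digit of accuracy.

One line of work \emph{reduces the rounds}. With exact subproblems and a tuned
$r$, the Douglas--Rachford scheme \eqref{PDA} needs $O(\sqrt\kappa)$ rounds
\cite{Giselsson}. This order is already necessary for quadratic minimization
\cite{AS15}. ProxSkip \cite{ProxSkip} and its extension to variational
inequalities \cite{ZCSL} reach it with explicit steps, using $O(\kappa)$
evaluations.

A second line \emph{reduces the evaluations}. For gradients, $O(\sqrt\kappa)$
suffice \cite{Nesterov,MS13}. For linear systems, the optimal number is governed
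by the Green function of the numerical range \cite{Beckermann}, and has order
$\kappa^{1/\alpha}$ for a sector. Rates determined by the shape of the spectrum
are obtained locally for nonlinear games in \cite{Azizian}. Global acceleration is
obtained in \cite{LRY} when a gradient part and a remainder can be evaluated
separately. Applied directly to \eqref{linkage}, these methods spend one round per
evaluation.

A third line \emph{makes the subproblems cheaper}, through inexactness and
variable metrics \cite{SS99,ZYS}. Buscaglia, Lotito and Parente \cite{BLP} replace
$r$ by a nonsymmetric matrix, which gives closed-form subproblems for a class of
affine models. In their experiments this takes up to 17 times more outer
iterations than tuned progressive hedging, and the count grows with the asymmetry.
Their algorithm has a parameter $c_k$ that would shorten the outer loop, but they
must set $c_k=1$ to keep the scenarios decoupled. This raises the question whether
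cheap subproblems have to be paid for in rounds. Plain nesting does not settle it.
Tuned progressive hedging has subproblems with condition number of order
$\sqrt\kappa$. Even an inner solver as fast as the best linear one would give the
bound $\kappa^{1/2+1/(2\alpha)}$ on the evaluations.

This article shows that there is no such price. The \emph{Progressive Decoupling
Algorithm with Memory} (PDAM) uses
\[
O(\sqrt\kappa)\text{ rounds}\qquad\text{and}\qquad O(\kappa^{1/\alpha})
\text{ evaluations}
\]
in the same run, for nonlinear operators and from any starting point. For
$\theta=\pi/4$, the number of evaluations falls from $\kappa$ to $\kappa^{2/3}$,
whereas nesting gives $\kappa^{5/6}$. For every compact convex numerical range in
the open right half-plane, we prove a lower bound for each cost and attain both
together, up to a factor $\exp(O(\sqrt{\log\kappa}))$ (Theorem~\ref{thm:opt}). For
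sectors the factor is an absolute constant. These optimality statements concern
single-valued $T$, high dimension and high accuracy. The lower bound on
evaluations holds for deterministic methods, and that on rounds for the
block-respecting methods defined in Section~\ref{sec:pham}. For sectorial
operators with constraints, the proximal step of \cite{BLP} with a scalar matrix
and any $c_k=c\ge1$ is computed to fixed relative accuracy in $O(c)$ rounds, by
closed-form local steps (Theorem~\ref{thm:main}).

The main tool is an inequality for sequences in $\gph T$
(Theorem~\ref{thm:weights}). It averages the past primal and dual points with
different weights, which decay with the complementary exponents $1-\theta/\pi$ and
$\theta/\pi$. The first exponent controls the evaluations. The fact that the two
add up to one keeps the number of rounds optimal. In control terms, the inequality
provides a multiplier of Zames--Falb type \cite{ZF}. For vector nonlinearities,
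the full class of such multipliers requires a potential \cite{SK}; a related
notion of phase is studied in \cite{Phase}. We construct the multiplier by
harmonic extension, in the spirit of \cite{CS}.

Section~\ref{sec:prelim} defines sectorial operators and proximal steps,
Section~\ref{sec:metric} proves the inequality, and Section~\ref{sec:pdam}
presents PDAM. Section~\ref{sec:pham} treats stochastic variational inequalities
and optimality, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

The letter $C$ denotes absolute constants, which may change from line to line. The
numerical range $W(M)$ of a real matrix is the set of values $\zeta^*M\zeta$ over
complex unit vectors $\zeta$. For $\theta\in[0,\pi/2]$, we call $M$
\emph{$\theta$-sectorial} if $W(M)\subset\{0\}\cup\{|\arg\lambda|\le\theta\}$.
Taking $\zeta=u+iv$, this gives
\begin{equation}\label{sector}
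\sin\theta\,\big(\ip{Mu}{u}+\ip{Mv}{v}\big)
+\cos\theta\,\big(\ip{Mu}{v}-\ip{Mv}{u}\big)\ge0\qquad(u,v\in\HH).
\end{equation}
A maximally monotone $T$ is \emph{$\theta$-sectorial} if there is a sequence of
Lipschitz $C^1$ maps $F_i$, with $\theta$-sectorial Jacobians, such that every
point of $\gph T$ is a limit of points $z_i\in\gph F_i$. Yosida approximation and
mollification give two basic examples. Every maximally monotone operator is
$\pi/2$-sectorial. If $F$ is Lipschitz with $\theta$-sectorial Jacobian almost
everywhere and $f$ is proper, closed and convex, then $F+\partial f$ is
$\theta$-sectorial. The property persists when $\theta$ is increased or a positive
multiple of $I$ is added.

A \emph{metric} is an operator $D=aP+bP^\bot$ with $a,b>0$. It is \emph{scalar} if
$a=b$. We write $\|x\|_D^2=\ip{Dx}{x}$ and, for a pair $z=(x,w)$,
$\|z\|_D^2=\|x\|_D^2+\|w\|_{D^{-1}}^2$. The substitution
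$(x,w)\mapsto(D^{1/2}x,D^{-1/2}w)$ preserves $\ip{x}{w}$, the space
$\Ss\times\Ss^\bot$ and sectoriality. In proofs we may thus assume that one given
metric is $I$.

A \emph{$D$-step with tolerance $\sigma$} at an arbitrary pair $z=(x,w)$ is a pair
$\hat z=(\hat x,\hat w)\in\gph T$ that satisfies the relative-error criterion of
\cite{SS99},
\begin{equation}\label{step}
\|\Delta w+D\Delta x\|_{D^{-1}}\le\sigma\|\Delta x\|_D,\qquad
(\Delta x,\Delta w):=\hat z-z .
\end{equation}
For $\sigma=0$ it exists and is unique; we denote it by $\pi_Dz$. The step of
\cite{BLP} with matrix $rI$ and parameter $c$ corresponds to
$D=r(c^{-1}P+cP^\bot)$. For $\sigma\le1/2$ we have
\begin{gather}
-\ip{\Delta w}{\Delta x}\ge\tfrac38\|\hat z-z\|_D^2,\label{acute}\\
\|\pi_Dz-z\|_D\le\sqrt2\,\dist_D(z,\gph T),\qquad
\|\hat z-z\|_D\le3\|\pi_Dz-z\|_D.\label{near}
\end{gather}
Indeed, let $D=I$. Squaring \eqref{step} gives \eqref{acute}. Write
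$\pi_Dz=(x+d,w-d)$. If $z-(u,v)\in\gph T$, monotonicity gives
$\|2d+u-v\|\le\|u+v\|$, so $\|d\|\le\|(u,v)\|$. Finally, the resolvent is
nonexpansive, so $\|\Delta x-d\|\le\|\Delta x\|/2$. Hence $\|\Delta x\|\le2\|d\|$
and $\|\Delta w\|\le3\|d\|$.

Let $T=F+B$, with $F$ monotone and $L$-Lipschitz and $B$ maximally monotone. For
$a\ge4L$, Tseng's step \cite{Tseng}
\begin{equation}\label{local}
\hat x=(I+a^{-1}B)^{-1}\big(x+a^{-1}(w-F(x))\big),\qquad
\hat w=w-a(\hat x-x)+F(\hat x)-F(x)
\end{equation}
is an $aI$-step with tolerance $1/4$. We call it a \emph{local step}. It uses two
evaluations of $F$, one resolvent of $B$ and no round. If $F$ is affine with matrix
$M$, it is the closed-form subproblem of \cite{BLP} with the nonsymmetric matrix
$aI-M$.

\section{A nonsymmetric metric on sequences of iterates}\label{sec:metric}

The next result replaces monotonicity in the analysis. It pairs a primal and a dual
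sequence through a nonsymmetric matrix indexed by the iterations. Such a matrix
commutes with $P$, whatever the subspace.

\begin{theorem}\label{thm:weights}
Let $\theta\in(0,\pi/2]$ and $\alpha=\alpha(\theta)$. There are numbers $d_k>0$ and
$p_{kj},q_{kj}$ $(1\le j<k)$, depending only on $\theta$ and their indices, with
the following properties.
\begin{enumerate}
\item The numbers $p_k:=1-\sum_{j<k}p_{kj}$ and $q_k:=1-\sum_{j<k}q_{kj}$ are
nonnegative and, for an absolute constant $C_0\ge1$,
\begin{equation}\label{bounds}
d_kp_k^2\le1,\qquad d_kq_k^2\le k^{2\alpha-2},\qquad
\Lambda_N:=\sum_{k\le N}d_kp_kq_k\ge N^\alpha/C_0 .
\end{equation}
\item If $T$ is $\theta$-sectorial and $(x,w),(\hat x^1,\hat w^1),\dots,
(\hat x^N,\hat w^N)\in\gph T$, then
\begin{equation}\label{key}
\sum_{k=1}^Nd_k\Big\langle\hat w^k-\sum_{j<k}q_{kj}\hat w^j-q_kw,\;
\hat x^k-\sum_{j<k}p_{kj}\hat x^j-p_kx\Big\rangle\ge0 .
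\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.} Let $Q=\{(t,y):t>1,\ y>0\}$ and
$J_\omega=\bigl(\begin{smallmatrix}\sin\omega&\cos\omega\\
-\cos\omega&\sin\omega\end{smallmatrix}\bigr)$. Consider pairs $u=(U,\psi)$ and
$v=(V,\chi)$ of locally $H^1$ real functions on $\overline Q$ and $[1,\infty)$.
With $U_0=U(\cdot,0)$, define
\[
\EE(u,v)=\int_Qt^\alpha\Big(J_\theta\nabla U\cdot\nabla V+
\frac{UV}{t^2\sin\theta}\Big)
+\int_1^\infty t^\alpha\big(\psi'\chi'+(U_0-\psi)(V_0-\chi)\big).
\]
Let $\VV$ be the space of pairs with $\EE(u,u)<\infty$, and write $u[j]=\psi(j)$.
Since $U_0^2\le2\int_0^\infty|UU_y|\,dy$, the first integral in $\EE(u,u)$ is at
least $\int t^{\alpha-1}U_0^2$. Using also
$\psi(j)^2\le2\int_j^{j+1}(\psi^2+\psi'^2)$, we get
\begin{equation}\label{trace}
\EE(u,u)\ge\int_1^\infty t^{\alpha-1}\big(\psi'^2+\tfrac12\psi^2\big)
\ge\tfrac14\sum_{j\ge1}j^{\alpha-1}u[j]^2 .
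\end{equation}
Thus $\VV$ is a Hilbert space with norm $\EE(u,u)^{1/2}$, the form $\EE$ is bounded
on it, and the subspaces $\VV_k=\{v:v[1]=\dots=v[k]=0\}$ are closed.

Given a sequence $f=(f_j)$, the Lax--Milgram theorem gives a unique $H_kf\in\VV$
with values $f_j$ at $j\le k$ and $\EE(H_kf,\VV_k)=0$. Define $H_k^*f$ in the same
way with $\EE(\VV_k,H^*_kf)=0$, and put $H_0=H_0^*=0$. The coefficients are defined
by
\[
(H_{k-1}f)[k]=\sum_{j<k}p_{kj}f_j,\qquad (H^*_{k-1}f)[k]=\sum_{j<k}q_{kj}f_j .
\]
Let $e_k$ and $e_k^*$ be the images of the $k$th unit sequence under $H_k$ and
$H_k^*$. By uniqueness, $H_kf-H_{k-1}f=(f_k-\sum_{j<k}p_{kj}f_j)e_k$, and similarly
for $H_k^*$. Since $e_k,e_k^*\in\VV_{k-1}$, we have $\EE(e_j,e_k^*)=0$ for $j\ne k$.
Put $d_k=\EE(e_k,e_k^*)=\EE(e_k,e_k)>0$. Then
\begin{equation}\label{factor}
\EE(H_Nf,H_N^*g)=\sum_{k\le N}d_k\Big(f_k-\sum_{j<k}p_{kj}f_j\Big)
\Big(g_k-\sum_{j<k}q_{kj}g_j\Big).
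\end{equation}

\emph{Proof of \eqref{key}.} Only finitely many points are involved. We may
therefore assume that $T=F$ is Lipschitz and $C^1$ and, after a translation, that
$x=w=0$. Let $X=(U,\psi)=H_N\hat x$, where $H_N$ acts on each coordinate, and sum
$\EE$ over the coordinates. The coordinates of $F(X)=(F\circ U,F\circ\psi)$ belong
to $\VV$, and those of $F(X)-H_N^*\hat w$ belong to $\VV_N$. By \eqref{factor}, the
left side of \eqref{key} equals $\EE(X,F(X))$. The gradient term of this integral
is nonnegative by \eqref{sector}, applied to $M=\nabla F(U)$, $U_t$ and $U_y$. The
other three terms are nonnegative by monotonicity.

\emph{Bounds on $d_k$ and $\Lambda_N$.} Let $v_k=(0,\chi_k)$, where
$\chi_k(t)=(1-|t-k|)_+$. Then $d_k=\EE(e_k,v_k)$, and this expression involves only
the symmetric part of $\EE$. The Cauchy--Schwarz inequality gives
$d_k\le\EE(v_k,v_k)\le11k^\alpha$. By \eqref{factor} and \eqref{trace},
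\[
\Lambda_N=\EE(H_N1,H_N^*1)=\EE(H_N1,H_N1)\ge N^\alpha/8 .
\]
It remains to show that
\begin{equation}\label{decay}
0\le p_k\le Ck^{-(1-\theta/\pi)},\qquad 0\le q_k\le Ck^{-\theta/\pi}.
\end{equation}
Dividing all $d_k$ by an absolute constant then gives \eqref{bounds}.

\emph{Reduction to a barrier.} The adjoint of $\EE$ is obtained by replacing
$J_\theta$ with $J_{\pi-\theta}$. We treat both cases together. Let
$\omega\in\{\theta,\pi-\theta\}$ and $\beta=1-\omega/\pi$, so that
$\sin\theta=\sin\pi\beta\le\pi\beta$. From now on $\EE$ and $H_n$ are built with
$J=J_\omega$. Put $E=H_n1$. We must show that $0\le1-E[n+1]\le Cn^{-\beta}$.

The integrands satisfy $\EE(u,u_+)\ge\EE(u_+,u_+)$ pointwise. Testing the equation
of $E$ with $(-E)_+$ and $(E-1)_+$ therefore gives $0\le E\le1$. Since
$\beta^{-\beta}\le3/2$, this suffices when $\beta n<8$. Otherwise, put
\[
R=\lfloor\beta n/4\rfloor\ge2,\qquad h=1/R,\qquad\zeta=(t-n+iy)/R,\qquad
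s=\operatorname{Re}\zeta .
\]
We work in the half-disc $|\zeta|\le1$, $y\ge0$, where $t\ge6$ and $R/t\le\beta/3$.
We shall construct $\varphi\ge0$ on the half-disc, and a piecewise $H^1$ function
$\bar\psi\ge0$ on $[n-R,n+R]$ with breaks only at integers $j\le n$, such that
\begin{enumerate}
\item[(a)] $\varphi\ge1$ on the arc $|\zeta|=1$, and $\bar\psi=\varphi_0$ on
$(n,n+R]$;
\item[(b)] $-\operatorname{div}(t^\alpha J\nabla\varphi)\ge t^{\alpha-2}/\sin\theta$
wherever $\varphi<1$;
\item[(c)] $\varphi_0-\bar\psi\ge(J\nabla\varphi)_2$ on $y=0$;
\item[(d)] $-(t^\alpha\bar\psi')'\ge t^\alpha(\varphi_0-\bar\psi)$ between the
breaks.
\end{enumerate}
Given these, let $\bar u=(\varphi,\bar\psi)$ and $v=(V,\chi)=(1-E-\bar u)_+$,
extended by zero. By (a), $V$ vanishes on the arc and $\chi(n+R)=0$. Also, $\chi$
vanishes continuously at the integers $j\le n$. So $v\in\VV_n$. Integration by
parts and (b)--(d) give
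\[
\EE(\bar u,v)\ge\int_Q\frac{t^{\alpha-2}V}{\sin\theta}=\EE(1-E,v).
\]
Hence $\EE(v,v)\le\EE(1-E-\bar u,v)\le0$, and $1-E[n+1]\le\varphi_0(n+1)$.

\emph{The barrier.} Let $\nabla_\zeta$ and $\Delta_\zeta$ denote derivatives in the
rescaled variables. The function
\[
G(\zeta)=|\zeta|^\beta\,\frac{\sin\big(\beta(\pi-\arg\zeta)\big)}{\sin\pi\beta}
\]
is harmonic in the upper half-plane and equals $s_+^\beta$ on the real axis. With
$\phi=(1-\beta)(\pi-\arg\zeta)\in[0,\omega]$,
\[
\nabla_\zeta G=\frac{\beta|\zeta|^{\beta-1}}{\sin\theta}(\sin\phi,\cos\phi),\qquad
J\nabla_\zeta G=\frac{\beta|\zeta|^{\beta-1}}{\sin\theta}
\big(\cos(\omega-\phi),\sin(\omega-\phi)\big).
\]
In particular, $G$ is nondecreasing in $s$. On the real axis,
$(J\nabla_\zeta G)_2$ equals $0$ for $s>0$ and $\beta|s|^{\beta-1}$ for $s<0$.
Define
\[
Y(\zeta)=\frac1h\int_0^he^{-12G(\zeta+\tau)}d\tau,\qquad
\varphi=4\big(1-Y+s_-^2+28h^\beta\big).
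\]
On each $[j,j+1]\subset[n-R,n]$, put $\bar\psi(t)=\nu_j(t-j)(j+1-t)$, where $\nu_j$
is the maximum of $\varphi_0$ on that interval. For $t>n$ put
$\bar\psi=\varphi_0$. The integration by parts above is legitimate: $V$ is bounded,
$|\nabla_\zeta G|^2$ is integrable, and the flux of $G$ through a semicircle of
radius $\delta$ about its singularity is $O(\delta^\beta)$.

(a) On the arc, either $s\le-1/2$ and $4s_-^2\ge1$, or $\arg\zeta\le2\pi/3$. In the
second case, concavity of the sine gives $G(\zeta+\tau)\ge G(\zeta)\ge1/3$, so
$4(1-Y)\ge1$.

(b) Let $\mathcal L=R^2t^{-\alpha}\operatorname{div}(t^\alpha J\nabla\,\cdot\,)
=\sin\theta\,\Delta_\zeta+(\alpha R/t)(J\nabla_\zeta\,\cdot\,)_1$. We have
$\alpha R/t\le\beta$. Since $|\zeta+\tau|\le3/2$, we also have
$\sin\theta\,|\nabla_\zeta G|\ge2\beta/3$ at $\zeta+\tau$. Thus each translate
satisfies
\[
\mathcal Le^{-12G}\ge e^{-12G}|\nabla_\zeta G|(96\beta-12\beta)
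\ge56\beta^2e^{-12G}/\sin\theta .
\]
Moreover, $\mathcal Ls_-^2\le2\sin\theta\le20\beta^2/\sin\theta$. Where $\varphi<1$
we have $Y>3/4$, and hence
$-\mathcal L\varphi\ge88\beta^2/\sin\theta\ge R^2/(t^2\sin\theta)$.

(c) For $t>n$ both sides vanish. For $t<n$,
$(J\nabla\varphi)_2\le4h(12h^{\beta-1}+2)\le56h^\beta$. On $[j,j+1]$ with $j<n$, we
have $0\le1-Y\le12h^\beta$, and $s_-^2$ varies by at most $2h$. It follows that
$\nu_j\le2\varphi_0$ there. Therefore
$\varphi_0-\bar\psi\ge\varphi_0-\nu_j/4\ge\varphi_0/2\ge56h^\beta$.

(d) For $t<n$, $-\bar\psi''-(\alpha/t)\bar\psi'\ge(2-2/t)\nu_j\ge\varphi_0$. For
$t>n$, the function $t^\alpha\bar\psi'$ is a positive multiple of the average of
$t^\alpha(s+\tau)^{\beta-1}e^{-12(s+\tau)^\beta}$. The logarithmic derivative in $s$
of this expression is at most $\beta-8\beta<0$.

Finally, $\varphi_0(n+1)\le4\big(12(2h)^\beta+28h^\beta\big)\le208h^\beta$, and
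$h^\beta\le(8/(\beta n))^\beta\le12n^{-\beta}$. This proves \eqref{decay}.
\end{proof}

\begin{remark}
The two extreme cases are classical. For $\theta=\pi/2$ one may take
$p_{kj}=q_{kj}=0$ and $d_k=1$, and \eqref{key} is a sum of monotonicity
inequalities. For subdifferentials one may take $p_{k,k-1}=(k-1)/(k+1)$,
$d_k=k(k+1)/4$ and all other coefficients zero. This is the convexity inequality
behind Nesterov's method \cite{Nesterov,MS13}.
\end{remark}

\section{The PDAM algorithm}\label{sec:pdam}

The basic routine approximates a step in a metric $D'$ by means of steps in a
cheaper metric $D$. Its analysis combines estimate sequences \cite{MS13} with the
separating functions of projective splitting \cite{ES08}.

\begin{algorithm}[H]
\caption{Change of metric}\label{alg:change}
\begin{enumerate}
\item \emph{Initialization:} Take metrics $D,D'$, a pair $z_1=(x_1,w_1)$, an integer
$N\ge1$ and the coefficients of Theorem~\ref{thm:weights}. For $k=1,\dots,N$,
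perform steps 2 and 3.
\item \emph{Proximal step with memory:} Compute a $D$-step $(\hat x^k,\hat w^k)$
with tolerance $1/2$ at
\[
\bar x^k=p_kx_k+\sum_{j<k}p_{kj}\hat x^j,\qquad
\bar w^k=q_kw_k+\sum_{j<k}q_{kj}\hat w^j .
\]
Put $\Delta x^k=\hat x^k-\bar x^k$ and $\Delta w^k=\hat w^k-\bar w^k$.
\item \emph{Update:} With $S_k=D+N^{2\alpha-2}D'D^{-1}D'+\Lambda_kD'$, set
\[
x_{k+1}=x_k-\tfrac12d_kS_k^{-1}\big(p_k\Delta w^k-q_kD'\Delta x^k\big),\qquad
w_{k+1}=w_k-D'(x_{k+1}-x_k).
\]
\end{enumerate}
\end{algorithm}

Apart from its $D$-step, an iteration needs a bounded number of rounds. It needs
none if $D$ and $D'$ are scalar. No inner products are computed.

\begin{theorem}\label{thm:change}
Let $K_1^{-1}D\preceq D'\preceq K_2D$, with $1\le K_2\le K_1$.
\begin{enumerate}
\item If $T$ is $\theta$-sectorial with $\theta>0$, and $z^*=\pi_{D'}z_1$, then
Algorithm~\ref{alg:change} satisfies
\begin{equation}\label{contract}
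\|z_{N+1}-z^*\|_{D'}^2\le C_0\Big(\frac{K_1}{N^\alpha}+\frac{K_2}{N^{2-\alpha}}\Big)
\|z_1-z^*\|_{D'}^2 .
\end{equation}
\item Let $T+\rho I$ be $\theta$-sectorial, where $\theta\in[0,\pi/2]$, $\rho\ge0$
and $4\rho I\preceq D,D'$. Then a $D'$-step for $T$ with tolerance $1/4$ can be
computed from at most
\begin{equation}\label{cost}
C\big(\sqrt{K_1K_2}+K_1^{1/\alpha}\big)
\end{equation}
$D$-steps with tolerance $1/4$. The number of additional rounds obeys the same
bound, and is zero if both metrics are scalar.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Assume $D=I$. The pairs $z_k$ and $z^*=(x^*,w^*)$ lie in the affine space
$\mathcal A=\{(x,w):w-w_1=-D'(x-x_1)\}$. On $\mathcal A$ define
\begin{align*}
\Phi_0(x,w)&=\|x-x_1\|^2+N^{2\alpha-2}\|w-w_1\|^2,\\
\Phi_k(x,w)&=\Phi_{k-1}(x,w)-d_k\ip{\Delta w^k-q_k(w-w_k)}{\Delta x^k-p_k(x-x_k)} .
\end{align*}
As a function of $x$, $\Phi_k$ is quadratic with Hessian $2S_k$. By induction, the
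update makes $z_{k+1}$ its minimizer. Let $z=z_k+(u,v)\in\mathcal A$, so that
$\ip uv\le0$. By \eqref{bounds} and \eqref{acute},
\begin{align*}
\Phi_k(z)-\Phi_{k-1}(z_k)&\ge\|u\|^2+d_kp_k\ip{\Delta w^k}{u}
+N^{2\alpha-2}\|v\|^2+d_kq_k\ip{v}{\Delta x^k}-d_k\ip{\Delta w^k}{\Delta x^k}\\
&\ge-d_k\Big(\tfrac14\|\Delta w^k\|^2+\tfrac14\|\Delta x^k\|^2
+\ip{\Delta w^k}{\Delta x^k}\Big)\ge0 .
\end{align*}
Hence $\min\Phi_N\ge0$. On the other hand, \eqref{key} says exactly that
$\Phi_N(z^*)\le\Phi_0(z^*)$. Therefore
\[
\Lambda_N\|x_{N+1}-x^*\|_{D'}^2\le\Phi_0(z^*)\le
\big(K_1+K_2N^{2\alpha-2}\big)\|x_1-x^*\|_{D'}^2 .
\]
On $\mathcal A$ we have $\|z-z^*\|_{D'}^2=2\|x-x^*\|_{D'}^2$, so \eqref{contract}
follows.

2. We first remove the shift. The map $(x,w)\mapsto(x,w+\rho x)$ turns $D$-steps for
$T$ with tolerance $1/4$ into $D$-steps for $T+\rho I$ with tolerance $1/2$. Its
inverse turns $(D'-\rho I)$-steps for $T+\rho I$ into $D'$-steps for $T$, with no
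loss in the tolerance. Also, $D'-\rho I\succeq\frac34D'$. So it suffices to treat
$\rho=0$, given $D$-steps with tolerance $1/2$. Again let $D=I$.

Put $X=\max\{\sqrt{K_1K_2},K_1^{1/\alpha}\}$, $C_1=2\cdot10^4C_0$ and
$N=\lceil C_1X\rceil$. Define $\alpha'$ by $N^{\alpha'}=\max\{N,C_1K_1\}$. Then
$1\le\alpha'\le\alpha$ and $N^{2-\alpha'}\ge C_1K_2$. Thus $\alpha'=\alpha(\theta')$
for some positive $\theta'\in[\theta,\pi/2]$. By item 1 with the angle $\theta'$, at
most $CX$ steps reduce the distance to the exact step by the factor
$\delta=10^{-2}$.

The resulting pair need not lie in $\gph T$. To reach the graph we repeat the
procedure in cheaper and cheaper metrics, much as in accumulative regularization
\cite{LOZ}. Let $n=\max\{1,\lceil\log_2K_1\rceil\}$ and $D_j=(D')^{1-j/n}$ for
$0\le j\le n$. Write $\|\cdot\|_j$ and $\pi_j$ for the corresponding norms and exact
steps. Consecutive norms differ by a factor of at most $\sqrt2$. Starting from the
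given pair $y_0$, compute pairs $y_{j+1}$, for $j<n$, such that
\[
\|y_{j+1}-\pi_jy_j\|_j\le\delta r_j,\qquad r_j:=\|y_j-\pi_jy_j\|_j .
\]
Finish with one $D$-step $y_{n+1}$ at $y_n$. Stage $j$ costs at most $CX^{1-j/n}$
steps, and $X^{1/n}\ge2^{1/4}$ if $n>1$. The total is therefore at most $CX$.

By \eqref{near}, $r_{j+1}\le2\delta r_j$ and $\|y_{j+1}-y_j\|_j\le3r_j$. Consequently,
\[
\|y_{n+1}-\pi_0y_0\|_0\le\delta r_0+3r_0\sum_{j\ge1}(2\sqrt2\,\delta)^j\le r_0/10 .
\]
For $(\Delta x,\Delta w)=y_{n+1}-y_0$, this gives
\[
\|\Delta w+D'\Delta x\|_{(D')^{-1}}\le\tfrac{\sqrt2}{10}r_0,\qquad
\|\Delta x\|_{D'}\ge\big(\tfrac1{\sqrt2}-\tfrac1{10}\big)r_0 .
\]
So $y_{n+1}\in\gph T$ is a $D'$-step with tolerance $1/4$.
\end{proof}

By \eqref{cost}, $O(N)$ steps in the metric $aP+bP^\bot$ yield one step in the
metric $aN^{-\alpha}P+bN^{2-\alpha}P^\bot$. The coefficient of $P$ falls at the
accelerated rate, while the ratio of the two coefficients grows by $N^2$ for every
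$\alpha$. This is what separates the two costs.

\begin{theorem}\label{thm:main}
Let $T=F+B$, with $F$ monotone and $L$-Lipschitz and $B$ maximally monotone. Let
$0<\mu\le\ell$ and $a_0\ge a_1\ge\dots\ge a_m=\mu$, with $m\ge1$ and $a_0\ge4L$.
Suppose that $T+\frac14a_iI$ is $\theta_i$-sectorial for $1\le i\le m$, and put
\[
c=\sqrt{\ell/\mu},\qquad N_i=(a_{i-1}/a_i)^{1/\alpha(\theta_i)},\qquad
K=N_1\cdots N_m .
\]
Then a $(\mu P+\ell P^\bot)$-step with tolerance $1/4$ can be computed with at most
$C^mc$ rounds and $C^m(c+K)$ local steps. In particular, if $T$ is
$\theta$-sectorial, it costs at most $Cc$ rounds and
$C\big(c+(L/\mu)^{1/\alpha}\big)$ local steps.
\end{theorem}

\begin{proof}
By adding one level we may assume that $\prod_{i>i_0}N_i=c$ for some $i_0\ge0$.
Indeed, if $c\le K$, split a suitable interval $[a_i,a_{i-1}]$ in two and keep the
angle $\theta_i$ on both parts. If $c>K$, put $a_0c/K$ in front of the sequence and
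use the angle $\pi/2$ on the new level.

Let $\alpha_i=\alpha(\theta_i)$ and $D_i=a_iP+b_iP^\bot$, where
\[
b_i=a_i\quad(i\le i_0),\qquad b_i=b_{i-1}N_i^{2-\alpha_i}\quad(i>i_0).
\]
Beyond $i_0$, the ratio $b_i/a_i$ is multiplied by $N_i^2$ at each level. So the
last metric is $\mu P+\ell P^\bot$. A $D_0$-step is given by \eqref{local}. Apply
item 2 of Theorem~\ref{thm:change} to $D_{i-1}$ and $D_i$, with $\rho=a_i/4$ and
$K_1=N_i^{\alpha_i}$. Take $K_2=1$ if $i\le i_0$, and $K_2=N_i^{2-\alpha_i}$
otherwise. In both cases a $D_i$-step needs at most $CN_i$ steps in the metric
$D_{i-1}$. Only the levels $i>i_0$ use rounds. Multiplying over the levels gives the
result. For the last assertion, take $m=1$ and $a_0=\max\{4L,\mu\}$.
\end{proof}

The outer loop is a hybrid proximal iteration for the partial inverse, as in
\cite{SS99,BLP}.

\begin{algorithm}[H]
\caption{Progressive Decoupling Algorithm with Memory (PDAM)}\label{alg:pdam}
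\begin{enumerate}
\item \emph{Initialization:} Choose $z_0=(x_0,w_0)\in\Ss\times\Ss^\bot$ and
$0<\mu\le\ell$. Let $D=\mu P+\ell P^\bot$.
\item \emph{Proximal step:} Compute a $D$-step $\hat z^k=(\hat x^k,\hat w^k)$ at
$z_k$ by the procedure of Theorem~\ref{thm:main}.
\item \emph{Update:} Set $x_{k+1}=x_k-\frac1{2\mu}P\hat w^k$ and
$w_{k+1}=w_k-\frac\ell2P^\bot\hat x^k$, and return to step 2.
\end{enumerate}
\end{algorithm}

\begin{corollary}\label{cor:conv}
Under the assumptions of Theorem~\ref{thm:main}, let the solution set $Z^*$ of
\eqref{linkage} be nonempty.
\begin{enumerate}
\item The sequence $\{z_k\}$ converges to a point of $Z^*$. Already the first step
satisfies
\[
\mu^{-1}\|P\hat w^0\|^2+\ell\|P^\bot\hat x^0\|^2\le8\dist_D(z_0,Z^*)^2 .
\]
\item The quantity $\dist_D(z_k,Z^*)^2$ contracts by the factor $39/40$ at each
iteration if
\begin{equation}\label{EB}
\dist_D\big((Px,P^\bot w),Z^*\big)\le2\|(P^\bot x,Pw)\|_D
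\quad\text{for all }(x,w)\in\gph T .
\end{equation}
\item Condition \eqref{EB} holds if $T$ is $\mu$-strongly monotone and
$1/\ell$-cocoercive.
\end{enumerate}
\end{corollary}

\begin{proof}
Normalize $D=I$, and let $(\Delta x,\Delta w)=\hat z^k-z_k$ and
$g=(P\Delta w,P^\bot\Delta x)$. Then $z_{k+1}=z_k-g/2$. For $z^*\in Z^*$,
monotonicity gives $\ip{\Delta w}{\Delta x}+\ip{g}{z_k-z^*}\ge0$. With \eqref{acute},
we obtain
\begin{equation}\label{fejer}
\|z_{k+1}-z^*\|_D^2\le\|z_k-z^*\|_D^2-\tfrac18\|\hat z^k-z_k\|_D^2 .
\end{equation}
This gives the bound in item 1. Since $\gph T$ is closed, it also shows that all
cluster points lie in $Z^*$. Fej\'er monotonicity then yields convergence.

For a pair $z=(x,w)$, write $z^\parallel=(Px,P^\bot w)$ and $z^\bot=z-z^\parallel$.
Under \eqref{EB},
\[
\dist_D(z_k,Z^*)\le\|z_k-(\hat z^k)^\parallel\|_D+2\|(\hat z^k)^\bot\|_D
\le\sqrt5\,\|\hat z^k-z_k\|_D ,
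\]
and item 2 follows from \eqref{fejer}. In item 3, every $z\in\gph T$ satisfies
\[
\tfrac12\|z^\parallel-z^*\|_D^2\le\tfrac\mu2\|x-x^*\|^2+\tfrac1{2\ell}\|w-w^*\|^2
\le\ip{w-w^*}{x-x^*}\le\|z^\parallel-z^*\|_D\|z^\bot\|_D . \qedhere
\]
\end{proof}

\begin{remark}
With $\mu=r/c$ and $\ell=rc$, condition \eqref{EB} is an error bound for the partial
inverse, with modulus $2c$ in the norm $\|\cdot\|_{rI}$. If $T$ is polyhedral and
$c$ is large enough, it holds whenever its right side is small \cite{Robinson}. The
contraction in item 2 then holds from some iteration on.
\end{remark}

\section{Progressive hedging for stochastic variational inequalities}\label{sec:pham}

In the multistage setting of \cite{RW17}, $\HH$ consists of the functions on a
finite scenario set $\Xi$, with the expectation inner product. The subspace $\Ss$
consists of the nonanticipative functions, and
\[
T(x)(\xi)=F(x(\xi),\xi)+N_{X(\xi)}(x(\xi)),
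\]
where the sets $X(\xi)$ are nonempty, closed and convex. In each scenario, a local
step consists of two evaluations of $F(\cdot,\xi)$ and one projection onto $X(\xi)$.
A round computes conditional expectations. All other operations of PDAM are linear
combinations with prescribed coefficients. The method thus decomposes by scenarios,
with no condition on the coupling between stages.

Suppose that all $F(\cdot,\xi)$ are $L$-Lipschitz and $\theta$-sectorial, and that
$Z^*\neq\emptyset$. Take $\mu=r/c$ and $\ell=rc$, with $r>0$ and $c\ge1$. By
Theorem~\ref{thm:main} and Corollary~\ref{cor:conv}, we obtain
$\hat w\in T(\hat x)$ with
\[
\|(P^\bot\hat x,P\hat w)\|_{rI}\le\sqrt8\,c^{-1}\dist_{rI}(z_0,Z^*)
\]
in $Cc$ rounds and $C\big(c+(cL/r)^{1/\alpha}\big)$ local steps per scenario. This
requires neither strong monotonicity nor an error bound, and $C$ does not depend on
the tree. An affine model whose matrices have positive definite symmetric parts has
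$\theta<\pi/2$. The congestion models of \cite{BLP} have $\theta=\pi/2$, so for them
this bound has $\alpha=1$.

\subsection{Simultaneous optimality}

Let $\Omega\subset\mathbb C$ be compact, convex and symmetric about the real axis,
with
\[
\mu=\min_{\lambda\in\Omega}\operatorname{Re}\lambda>0,\qquad
L=\max_{\lambda\in\Omega}|\lambda|,\qquad\kappa=L/\mu\ge4 .
\]
An \emph{$\Omega$-problem} is a problem \eqref{linkage}, in any dimension, in which
$T=F$ is Lipschitz and $W(\nabla F)\subset\Omega$ almost everywhere. Such an $F$ is
$\mu$-strongly monotone and $2L$-Lipschitz. Given $x_0\in\Ss$, the task is to find
$x$ with $\|x-x^*\|\le\varepsilon\|x_0-x^*\|$.

Let $g$ be the Green function of $\mathbb C\setminus\Omega$ with pole at infinity,
extended by zero to $\Omega$. It is continuous and subharmonic \cite{Ransford}.
Define
\begin{equation}\label{invariants}
g_\Omega=g(0),\qquad
\frac1\ell=\min\big\{(M^{-1})_{11}:M\in\R^{2\times2},\ W(M)\subset\Omega\big\},
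\qquad c_\Omega=\sqrt{\ell/\mu}.
\end{equation}
Normal matrices show that $\ell\ge|\lambda|^2/\operatorname{Re}\lambda$ for all
$\lambda\in\Omega$, so $\ell\ge L$. The operator of an $\Omega$-problem is
$1/\ell$-cocoercive. Indeed, averaging Jacobians gives $F(x+d)-F(x)=Md$ with
$W(M)\subset\Omega$. Compressing $M$ to the span of $d$ and $Md$ yields
$\ip{Md}{d}\ge\|Md\|^2/\ell$.

For the lower bound on rounds we use a model of the kind introduced in \cite{AS15}.
Suppose that $F(x,\xi)=M_\xi x+b_\xi$, with each $M_\xi$ block diagonal. A method
started at zero is \emph{block-respecting} if local computations cannot activate an
inactive block. A block of scenario $\xi$ is inactive when $b_\xi$ and all vectors
held by that scenario vanish on it. Local work is otherwise unlimited, and a round
may project any number of vectors. The model allows products with $M_\xi$ and
$M_\xi^\top$. It also allows exact subproblems with the matrices $rI$, or
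$\Lambda-M_\xi$ with $\Lambda$ diagonal, as in \cite{BLP}. PDAM is both
block-respecting and deterministic.

\begin{theorem}\label{thm:opt}
Let $\Omega$ be as above and $\Gamma=\exp(C\sqrt{\log\kappa})$.
\begin{enumerate}
\item For $\varepsilon\le1/\kappa$, PDAM solves every $\Omega$-problem with at most
$\Gamma c_\Omega\log(1/\varepsilon)$ rounds and, in the same run, at most
$\Gamma g_\Omega^{-1}\log(1/\varepsilon)$ evaluations.
\item For all sufficiently small $\varepsilon$, every block-respecting method needs
at least $\frac15c_\Omega\log(1/\varepsilon)$ rounds on some affine
$\Omega$-problem with two stages and two scenarios.
\item Every deterministic method that accesses $F$ only through its values needs at
least $g_\Omega^{-1}\log(1/\varepsilon)$ evaluations on some affine
$\Omega$-problem, however many rounds it uses.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Consider any levels as in Theorem~\ref{thm:main}, with $a_0=8L$. Suppose first
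that $c_\Omega\le K$. Start PDAM with $w_0=P^\bot F(x_0)$. Cocoercivity gives
$\|z_0-z^*\|_D^2\le3L\|x_0-x^*\|^2$, so $C\log(1/\varepsilon)$ iterations suffice by
Corollary~\ref{cor:conv}. If $c_\Omega>K$, apply PDAM instead to $F+N_{\Ss}$, with
the trivial subspace $\HH$ and $D=\mu I$. Then \eqref{EB} holds by strong
monotonicity, and each local step costs one round. In both cases the cost is at most
\begin{equation}\label{both}
C^mc_\Omega\log(1/\varepsilon)\text{ rounds}\qquad\text{and}\qquad
C^mK\log(1/\varepsilon)\text{ evaluations}.
\end{equation}

To compare $K$ with $g_\Omega^{-1}$, note that $\mu\in\Omega$ and put
$R_0=\max_\Omega|\lambda-\mu|\ge3L/4$. For $0<R\le R_0$ define
\begin{gather*}
\vartheta(R)=\max\{\arg(\lambda-\mu):\lambda\in\Omega,\ |\lambda-\mu|\ge R\},\qquad
\gamma(R)=1/\alpha(\vartheta(R))\in[\tfrac12,1],\\
\bar g(R)=\max\{g(\mu+Re^{i\phi}):\vartheta(R)\le|\phi|\le\pi\}.
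\end{gather*}
The set $\Omega$ contains a segment of length $R_0$ that ends at $\mu$. Comparison
with the Green function of this segment gives $\bar g\le2$. Now consider the circular
sector $|\lambda-\mu|<R$, $|\arg(\lambda-\mu)|>\vartheta(R)$. By convexity, $g$
vanishes on its two radii. A power map with exponent $\gamma(R)$ sends the sector to
the unit half-disc, where the harmonic measure of the arc at a point $\zeta$ is at
most $\frac4\pi|\zeta|$. Since $\vartheta$ is nonincreasing, the maximum principle
gives
\begin{equation}\label{green}
\bar g(R')\le\tfrac4\pi(R'/R)^{\gamma(R)}\,\bar g(R)\qquad(0<R'\le R\le R_0).
\end{equation}
Also, $g_\Omega\le\bar g(\mu)$.

Take $m=\lceil\sqrt{\log\kappa}\,\rceil\ge2$, $\rho=(8\kappa)^{1/m}\ge4$ and
$a_i=8L\rho^{-i}$ for $i\le m+1$. Then $a_2\le R_0$. Let $\lambda\in\Omega$. The angle
$|\arg(\lambda+a_i/4)|$ is at most $\vartheta(a_{i+1})$ if
$|\lambda-\mu|\ge a_{i+1}$, and at most $4/\rho$ otherwise. We may therefore take
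$\theta_i=\max\{\vartheta(a_{i+1}),4/\rho\}$. As $1/\alpha$ is a $1$-Lipschitz
function of the angle, $N_i\le C\rho^{\gamma(a_{i+1})}$. Together with
\eqref{green}, this gives
\[
K\le C^m\prod_{i=2}^{m+1}\rho^{\gamma(a_i)},\qquad
g_\Omega\le C^m\prod_{i=2}^{m-1}\rho^{-\gamma(a_i)} .
\]
Hence $Kg_\Omega\le C^m\rho^2\le\exp(C\sqrt{\log\kappa})$, and item 1 follows from
\eqref{both}.

2. Fix a number $k$ of rounds, and let $n=2k+4$. The first-stage variables are
$u_0,\dots,u_n$, and the two scenarios are equally likely. The first scenario groups
these variables into the pairs $(u_j,u_{j+1})$ with $j$ even, and the second into
those with $j$ odd. Each pair forms a block together with one second-stage variable
$y_j$. Let $M_*$ attain the minimum in \eqref{invariants}. On each block, $M_\xi$
multiplies $(u_j+u_{j+1})/\sqrt2$ by $\mu$ and acts as $M_*$ on
$\big((u_j-u_{j+1})/\sqrt2,\,y_j\big)$. It multiplies the unpaired variable by $\mu$.
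Thus $W(M_\xi)\subset\Omega$. The vectors $b_\xi$ will be supported on $u_0$ and
$u_n$.

The second-stage equations eliminate $y_j$ and replace $M_*$ by the scalar
$1/(M_*^{-1})_{11}=\ell$. For $0<j<n$, the first-stage equations become
\[
\mu(u_{j-1}+2u_j+u_{j+1})=\ell(u_{j-1}-2u_j+u_{j+1}).
\]
They are solved by $u_j=\tau^j$, with $\tau=(c_\Omega-1)/(c_\Omega+1)$. Choose $b_\xi$
so that the two end equations hold as well. Then $\|x^*\|\le A$, where $A$ depends on
$\Omega$ but not on $n$.

Each phase of local work extends the support by at most one index from each end.
After $k$ rounds and $k+1$ such phases, the coordinate $u_{k+2}$ is still zero.
Success thus requires $\tau^{k+2}\le A\varepsilon$. Since $c_\Omega\ge2$, we have
$\log(1/\tau)\le4/c_\Omega$, and item 2 follows.

3. We combine the classical polynomial bound with the resisting oracle of
\cite{Nemirovsky}. Take $\Ss=\HH$ and $x_0=0$, and fix a number $k$ of evaluations.
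Let $\nu$ be the harmonic measure at $0$ of the complement of $\Omega$ in the Riemann
sphere. Let $p$ be a real polynomial of degree at most $k$ with $p(0)=1$. The
function $\log|p|-kg$ is subharmonic off $\Omega$ and bounded above. With Jensen's
inequality, this gives $\int|p|^2d\nu\ge e^{-2kg_\Omega}$.

By Carath\'eodory's theorem, some finitely supported probability measure
$\sum\nu_j\delta_{\lambda_j}$ on $\Omega$ gives the same integrals for all such $p$.
Let $M$ be the direct sum of the real $2\times2$ matrices of multiplication by
$\lambda_j$, and let $x^*$ have the blocks $(\sqrt{\nu_j},0)$. Then
$W(M)\subset\Omega$, $\|x^*\|=1$ and
\[
\dist(x^*,\mathcal K_k)\ge e^{-kg_\Omega},\qquad
\mathcal K_j:=\operatorname{span}\{Mx^*,\dots,M^jx^*\}.
\]
In particular $x^*\notin\mathcal K_k$, so $\dim\mathcal K_j=j$ for $j\le k$. Choose
an orthonormal basis whose first $j$ vectors span $\mathcal K_j$ for each such $j$.

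For an isometry $V$ into a space with $k+1$ more dimensions, let
\[
F(x)=VM(V^\top x-x^*)+\mu(I-VV^\top)x .
\]
This defines an $\Omega$-problem with solution $Vx^*$. Choose the $j$th column of $V$
after the $j$th query, orthogonal to the first $j$ queries. Choose the remaining
columns orthogonal to all queries and to the output $x$. The $j$th answer depends
only on the first $j$ columns, so these choices are consistent. Finally,
$V^\top x\in\mathcal K_k$, and hence $\|x-Vx^*\|\ge e^{-kg_\Omega}$.
\end{proof}

\subsection{Two measures of asymmetry}

For sectors the factor $\Gamma$ can be replaced by an absolute constant. Nearly the
same is true when the asymmetry is measured by a bound $\eta$ on the ratio of the
skew and symmetric parts, in the manner of \cite{BLP}.

\begin{corollary}\label{cor:sector}
Let $\kappa=L/\mu\ge4$. Count costs in units of $\log(1/\varepsilon)$, for small
$\varepsilon$, and understand lower bounds as in Theorem~\ref{thm:opt}.
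\begin{enumerate}
\item Let $\Omega=\{\lambda:|\arg\lambda|\le\theta,\ \operatorname{Re}\lambda\ge\mu,\
|\lambda|\le L\}$, with $0\le\theta<\pi/2$. PDAM uses at most $Cc_\Omega$ rounds and
$C\kappa^{\pi/(2\pi-2\theta)}$ evaluations. Both bounds are optimal up to absolute
constants, and $\sqrt\kappa\le c_\Omega\le\sqrt\kappa/\cos\theta$.
\item Consider the operators with $\mu I\preceq\operatorname{sym}\nabla F\preceq LI$
and $\|\operatorname{skew}\nabla F\|\le\eta L$, where $1/\kappa\le\eta\le1$. PDAM uses
at most $C(\sqrt\kappa+\eta\kappa)$ rounds and $C\kappa\sqrt{\eta\log(e/\eta)}$
evaluations. The first bound is optimal up to an absolute constant, and the second up
to the factor $C\sqrt{\log(e/\eta)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. Use \eqref{both} with $m=1$ and $K=(8\kappa)^{1/\alpha}$. Since
$\vartheta(L-\mu)\ge\theta$, inequality \eqref{green} gives
$g_\Omega\le C\kappa^{-1/\alpha}$. If $W(M)\subset\Omega$ and
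$S=\operatorname{sym}M$, then $M=S^{1/2}(I+A)S^{1/2}$ with $A$ skew and
$\|A\|\le\tan\theta$. Hence $\|Mx\|^2\le L\ip{Mx}{x}/\cos^2\theta$, which bounds
$\ell$.

2. Here $\Omega=[\mu,L]+i[-\eta L,\eta L]$, and $F$ is $2L$-Lipschitz. The points $L$
and $\mu+i\eta L$ give $\ell\ge\max\{L,\eta^2L^2/\mu\}$. Splitting $M$ into its
symmetric and skew parts gives $\ell\le2L+2\eta^2L^2/\mu$. So $c_\Omega$ has the order
$\sqrt\kappa+\eta\kappa$. Since $\gamma(\eta L)=1$, two applications of \eqref{green},
with the radii $\mu\le\eta L\le R_0$, give $g_\Omega\le C/(\kappa\sqrt\eta)$.

For the upper bound, let $b=\log(e/\eta)$. Use \eqref{both} with $m=2$, $a_0=8L$,
$a_1=\eta bL$, $\theta_1=\arctan(4/b)$ and $\theta_2=\pi/2$. Since
$1/\alpha(\theta_1)\le1/2+\theta_1/\pi$, we have $N_1\le C(\eta b)^{-1/2}$. Moreover,
$N_2=\eta b\kappa$, so $K\le C\kappa\sqrt{\eta b}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

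For strongly monotone Lipschitz sectorial linkage problems, closed-form subproblems
need not cost extra coordination. PDAM has the order of rounds of progressive hedging
with tuned parameter and exact subproblems. In the same run, it has the order of
evaluations of the best deterministic method that ignores the decomposition. For
general convex numerical ranges the same holds up to a subpolynomial factor, and we do
not know whether that factor can be removed. With local constraints we have proved
upper bounds only.

These are complexity results. The method needs bounds on the problem parameters and
stores past iterates. Its coefficients come from a scalar elliptic problem and are
not given in closed form. The constants in the proofs are large, and we make no claim
about running times.

\end{document}
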